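# The Paperwork of the Pigeon Post: 2-Hop Pigeon Polytopes Have Worst-Case Extension Complexity $n^{\Theta(n)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Bentert, Kutten, Melnyk, Milentijević, and Schmid asked how few carrier pigeons can serve a communication demand on $n$ nodes. For messages that may change pigeons once (2-hop), they gave an integer program with $O(n^4)$ binary variables. We determine how far this number can be reduced.

We consider programs with binary and continuous variables that describe the convex hull of the optimal pigeon placements. For an explicit demand graph, every such program with $b$ binary variables and $s$ inequalities satisfies $2^b(s+1)\ge n^{\Omega(n)}$. No complexity assumption is needed, and the bound is tight. In the worst case, a linear program needs $n^{\Theta(n)}$ inequalities, and a program with polynomially many inequalities needs $\Theta(n\log n)$ binary variables.

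The same bounds hold for the convex hull of the demands that $k$ pigeons can serve, for the worst $k$. Without a hop limit, that polytope has a linear description with $O(n^23^n)$ inequalities. Our main tool is a lifting lemma for rectangle covers that works with small gadgets.

## 1 Introduction

The pigeon post has had an Internet specification since 1990 [20], and it recently acquired a theory. In the model of Bentert et al. [1], a pigeon is shipped to a node, loaded with any amount of mail, and released to fly home once. Mail may be handed from one pigeon to another, and the operator wants to deliver it with few pigeons. This is NP-hard both when a message may use two pigeons and when it may use arbitrarily many. For each case, [1] supplies an integer linear program (ILP) with $O(n^4)$ binary variables.

Since $2n-2$ pigeons always suffice, an operator may object to making on the order of $n^3$ yes-or-no decisions per bird. There is reason to hope for less paperwork. Spanning trees and bipartite matchings also come in $n^{\Theta(n)}$ varieties, yet they have small linear programs with no binary variables at all. Even the traveling salesman polytope has a linear description of size $2^{O(n)}$, by dynamic programming. We show that pigeons limited to two hops need more paperwork than the salesman.

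**Our Contributions.** The 2-hop ILP of [1] can be used in two ways. For a fixed demand graph $G_D$, it tells us where pigeons can be placed. We write $P(G_D)$ for the convex hull of the optimal placements. If the demands are made variables, it tells us what a flock of $k$ pigeons can deliver. We write $Q_{n,k}$ for the convex hull of these demand matrices. Optimizing over $Q_{n,k}$ selects the most valuable mail that the flock can handle.

We first observe that $O(n\log n)$ binary variables suffice for both polytopes if continuous variables are allowed. Our main result, Theorem 2, is a matching lower bound, which holds even for programs with $n^{o(n)}$ inequalities. We then show that the multihop version of $Q_{n,k}$ has a linear description of single-exponential size. This separates the two NP-hard problems of [1]. Table 1 lists the bounds.

| Model | Polytope | Inequalities, with no binary variables | Binary variables, with polynomially many inequalities |
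|---|---|---|---|
| Singlehop | both | $O(n^2)$ | $0$ |
| 2-hop, ILP of [1] | both | – | $O(n^4)$ |
| 2-hop (Theorems 1, 2) | both | $n^{\Theta(n)}$ | $\Theta(n\log n)$ |
| Multihop (Theorem 3) | $Q_{n,k}$ | $O(n^23^n)$ | – |

*Table 1: Bounds for the worst demand graph or the worst $k$.*

The lower bound concerns descriptions of these polytopes. It makes no claim about running times, or about programs that only need to have the correct optimal value.

**Further Related Work.** Bellitto et al. [2] expressed the multihop optimum through the directed feedback vertex set number, and Theorem 3 builds on their formula. We know of no earlier lower bound on formulations of the 2-hop problem.

Yannakakis [3] related the size of linear descriptions to rectangle covers. Exponential lower bounds are known for the cut polytope [4] and for the matching and traveling salesman polytopes [5]. Göös, Jain, and Watson [6] proved a bound of $2^{\Omega(n/\log n)}$ for independent set polytopes. On $n$ nodes, all these polytopes have descriptions of size $2^{O(n)}$. Lower bounds on the number of integer variables appear in [10, 11], for example $\Omega(n/\log n)$ for polynomial-size formulations of matching. We use their notion of a formulation, except that our integer variables are binary.

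Our proof composes a hard function with a two-party gadget, as in the lifting theorems of [8, 9]. For $m$ variables, those theorems use gadgets with at least $m$ inputs per party. The pigeon construction can afford only a small power of $m$. The argument of [6] uses small gadgets but loses a logarithmic factor, which is the factor at stake here. We therefore prove a different lifting lemma, by an induction in the spirit of Kaibel and Weltge [7].

Running-time bounds of the form $n^{\Omega(n)}$ were derived from the Exponential Time Hypothesis in [13, 14]. A refutation of that hypothesis has since been announced (see [15]), and we do not use it. We do borrow from Kim and Gonçalves [13] the idea of storing a value as a position among fixed markers.

## 2 Model

Let $V$ be a set of $n$ nodes. A *demand graph* $G_D=(V,E_D)$ is a directed graph without loops, and its adjacency matrix $M_D$ is the *demand matrix*. A *schedule* is a sequence of flights $(u,v)$ with $u\ne v$, one per pigeon. Simultaneous flights can be listed in any order, so sequences lose no generality.

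In the singlehop model, a schedule *serves* $(u,v)$ if it contains the flight $(u,v)$. In the 2-hop model, it may instead contain a flight $(u,w)$ and a later flight $(w,v)$. In the multihop model, any subsequence forming a path from $u$ to $v$ will do. In the last two models, $2n-2$ pigeons serve all pairs: gather the mail at one node and distribute it from there [1].

The *placement* of a schedule is the vector that counts the flights from $u$ to $v$, for each pair $(u,v)$. For each model, define

$$P(G_D)=\operatorname{conv}\{\text{placements of shortest schedules serving }G_D\},$$

$$Q_{n,k}=\operatorname{conv}\{\text{demand matrices that can be served with at most }k\text{ pigeons}\}.$$

Deleting demands never hurts. Hence, if $\mathcal M$ is a family of matrices that $k$ pigeons can serve, and every such matrix lies entrywise below a member of $\mathcal M$, then

$$Q_{n,k}=\{M: 0\le M\le M'\text{ for some }M'\in\operatorname{conv}\mathcal M\}.\tag{1}$$

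A *$(b,s)$-program* has $b$ binary variables and $s$ linear inequalities. It may have any number of continuous variables and linear equations, and arbitrary real coefficients. It *describes* a polytope if the polytope is the convex hull of an affine image of its feasible set. The least $s$ attainable with $b=0$ is the *extension complexity* of the polytope.

Suppose that the solutions of a program map affinely to placements of schedules serving $G_D$, and that every optimal placement occurs. The 2-hop ILP of [1] is an example. After adding the equation that fixes the number of pigeons at its optimum, such a program describes $P(G_D)$.

We write $[r]=\{1,\dots,r\}$. Logarithms are to base two, and a *rectangle* is a set of the form $A\times B$.

## 3 Theoretical Results

We begin with the standard tool for lower bounds, which is the argument of Yannakakis [3] applied to each setting of the binary variables.

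**Lemma 1.** *Let a $(b,s)$-program describe a polytope $P$.*

1. *Every face and every affine image of $P$ is described by a $(b,s)$-program.*
2. *Let $(\xi_x)$ be a family of vertices of $P$, and let $(\varphi_y)$ be a family of affine functions that are nonnegative on $P$. Then $\{(x,y):\varphi_y(\xi_x)>0\}$ is a union of at most $2^b(s+1)$ rectangles.*

*Proof.* For the first part, add the equation of the face or compose the affine maps.

For the second part, each vertex $\xi_x$ is the image of a feasible point $w_x$. Fix a feasible setting of the binary variables. Let $\psi_1,\dots,\psi_s$ be the slacks of the inequalities, and put $\psi_0=1$. On the resulting polyhedron, Farkas' lemma writes the pullback of $\varphi_y$ as $\sum_{i=0}^s\lambda_{y,i}\psi_i$ with all $\lambda_{y,i}\ge0$. For each $i$, take the rectangle

$$\{x: w_x\text{ has this setting and }\psi_i(w_x)>0\}\times\{y:\lambda_{y,i}>0\}.$$

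Over all settings, these rectangles cover exactly the required pairs. ∎

### 3.1 Singlehop Formulations

Without relaying, each demand needs its own pigeon. So $P(G_D)$ is the single point $M_D$. The polytope $Q_{n,k}$ is given by $0\le M(u,v)\le1$ for $u\neq v$ and $\sum M(u,v)\le k$. No binary variables are needed.

### 3.2 2-hop Formulations

The upper bound comes from applying a standard logarithmic encoding (see [12]) to the ILP of [1].

**Theorem 1.** *In the 2-hop model, each of $P(G_D)$ and $Q_{n,k}$ is described by an $(O(n\log n),O(n^4))$-program and by a $(0,n^{O(n)})$-program.*

*Proof.* In each time slot $i\in[2n-2]$, the operator chooses one of $n(n-1)$ flights or stays idle. Give these options $e$ distinct codes $\operatorname{code}(e)\in\{0,1\}^{\lceil2\log n\rceil}$. Introduce a binary vector $z^i$ and continuous variables $x^i_e\ge0$ with

$$\sum_e x^i_e=1,\qquad \sum_e \operatorname{code}(e)\,x^i_e=z^i.$$

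A vertex of the cube is not a convex combination of other vertices, so each $x^i$ is a unit vector. For distinct $u,w,v$, add continuous variables satisfying

$$0\le y^i_{u,w,v}\le x^i_{u,w},\qquad y^i_{u,w,v}\le\sum_{j>i}x^j_{w,v},$$

$$0\le M(u,v)\le1,\qquad M(u,v)\le\sum_i\Big(x^i_{u,v}+\sum_w y^i_{u,w,v}\Big).$$

If the chosen schedule serves $(u,v)$, then $M(u,v)$ can take any value in $[0,1]$. Otherwise it must be $0$. Bounding the number of flights by $k$ therefore describes $Q_{n,k}$. Setting $M=M_D$ and fixing the number of flights at its optimum describes $P(G_D)$, through the map $\sum_i x^i_{u,v}$.

For the second claim, there are at most $n^{4n}$ schedules with at most $2n-2$ flights. Use a convex combination with one coefficient per relevant schedule, together with (1) for $Q_{n,k}$. ∎

Our main result is that both bounds are of the right order.

**Theorem 2.** *There is a constant $\delta>0$ such that, for every sufficiently large $n$, one can construct in time polynomial in $n$ a demand graph $G_D$ on $n$ nodes and a number $k$ with the following property. In the 2-hop model, every $(b,s)$-program that describes $P(G_D)$ or $Q_{n,k}$ satisfies*

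$$2^b(s+1)\ge n^{\delta n}.$$

The proof passes through an intermediate polytope. Consider $m$ variables with values in $[r]$. A *scope* is a tuple $S=(S_1,\dots,S_K)\in[m]^K$, with repetitions allowed. For $x\in[r]^m$, write $x_S=(x_{S_1},\dots,x_{S_K})$. Given a family $\mathcal S$ of scopes, let $\xi_x$ be the vector with coordinates

$$\xi_x(S,\mathbf a)=\mathbf 1[x_S=\mathbf a]\qquad(S\in\mathcal S,\ \mathbf a\in[r]^K).$$

The *marginal polytope* $R(\mathcal S,r)$ is the convex hull of the vectors $\xi_x$. Each $\xi_x$ is a $0/1$ vector and hence a vertex.

We use three lemmas. Lemma 2 builds marginal polytopes out of pigeons. Lemmas 3 and 4 together provide a marginal polytope with no small description. The point of Lemma 2 is that all scopes share a single set of $r^K$ nodes, so each variable stores $\log r$ bits at constant cost.

**Lemma 2.** *For each $K$ there is a constant $C_K$ with the following property. Let $\mathcal S$ be a family of scopes of length $K$ on $m$ variables, and let $n\ge C_K(m+|\mathcal S|+r^K)$. In time polynomial in $n$, one can construct a demand graph $G_D$ on $n$ nodes and a number $k$ such that, in the 2-hop model, $R(\mathcal S,r)$ is a projection of $P(G_D)$ and a projection of a face of $Q_{n,k}$.*

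*Proof.* We define a set $F$ of *forced edges*, each of which will carry exactly one pigeon. Some forced edges have an integer *label*, which is their intended flight time. Throughout, $\sigma$ ranges over $\{+1,-1\}$.

*Construction.* Start with a node $\omega$ and with hubs $g^\sigma$ and $h_i^\sigma$ for $i\in[K]$. Add the following nodes and forced edges.

- For $a\in\{0,\dots,r\}$, add a *marker* $\rho_a$. If $a<r$, add the edge $(\rho_a,g^+)$ with label $4(a+1)-1$. If $a>0$, add the edge $(\rho_a,g^-)$ with label $-4a-1$.
- For $j\in[m]$, add a node $v_j$ and both edges $(g^\sigma,v_j)$.
- For $S\in\mathcal S$, add nodes $p_S$ and $c_S$, the edge $(p_S,c_S)$, and all edges $(p_S,h_i^\sigma)$.
- For $\mathbf a\in[r]^K$, add a node $t_{\mathbf a}$ and the edge $(t_{\mathbf a},\omega)$. For all $i,\sigma$, add the edge $(h_i^\sigma,t_{\mathbf a})$ with label $4\sigma a_i-2$.

The *main demands* are all pairs $(\rho_a,v_j)$, all pairs $(p_S,t_{\mathbf a})$, and all pairs $(c_S,\omega)$.

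Next we impose *precedences*. List the labeled edges by nondecreasing label, and require each to fly before its successor in the list. Also require $(g^\sigma,v_{S_i})$ to fly before $(p_S,h_i^\sigma)$, for all $S,i,\sigma$.

A requirement that $(u,v)$ fly before $(u',v')$ is implemented by a *connector*. It has two new nodes $w_1,w_2$, the forced edges $(v,w_1),(w_1,w_2),(w_2,u')$, and the demands

$$(u,w_1),\quad(v,w_2),\quad(w_1,u'),\quad(w_2,v').$$

This completes $F$. No forced edge leaves a node $c_S$, and the only one entering it comes from $p_S$.

Finally, we attach the forced edge gadget of [1] to every $(v,w)\in F$, using just three *arms*. An arm has three new nodes $u_1,u_2,u_3$ and the demands

$$(u_1,u_2),\ (u_1,u_3),\ (u_2,u_3),\ (u_2,v),\ (u_3,v),\ (u_3,w).$$

We have used $O_K(m+|\mathcal S|+r^K)$ nodes. Add isolated nodes to reach $n$, and set $k=10|F|+|\mathcal S|$.

*(⇒) For every $x\in[r]^m$, some schedule with $k$ pigeons serves $G_D$ and contains all flights $(c_S,t_{x_S})$.*

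First fly $u_1\to u_2\to u_3\to v$ in every arm. Each forced edge will be flown once afterwards, so all arm demands are served.

Next, fly each labeled edge at the time given by its label. Fly $(g^\sigma,v_j)$ at time $4\sigma x_j$, and fly $(p_S,h_i^\sigma)$ at time $4\sigma x_{S_i}+1$. Break ties consistently with the list. This respects all precedences. Insert the three flights of each connector, in order, right after the earlier edge of its precedence. This serves the connector demands.

Finish with all flights $(p_S,c_S)$, then all flights $(c_S,t_{x_S})$, and then all flights $(t_{\mathbf a},\omega)$. These serve $(c_S,\omega)$ and $(p_S,t_{x_S})$. The total is $9|F|+|F|+|\mathcal S|=k$.

It remains to check the other main demands. If $a<x_j$, then $(\rho_a,v_j)$ is served through $g^+$, because $4(a+1)-1<4x_j$. If $a\ge x_j$, it is served through $g^-$, because $-4a-1<-4x_j$. If $\mathbf a\ne x_S$, choose $i,\sigma$ with $\sigma x_{S_i}\le\sigma a_i-1$. Then $4\sigma x_{S_i}+1<4\sigma a_i-2$, so $(p_S,t_{\mathbf a})$ is served through $h_i^\sigma$.

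*(⇐) Every schedule that serves $G_D$ with at most $k$ pigeons uses exactly $k$. Moreover, there is an $x\in[r]^m$ such that, for each $S$, the only flight out of $c_S$ goes to $t_{x_S}$.*

Every arm node and every $c_S$ is the source of a demand. For each of these nodes, call one departing pigeon its *own*. Call all remaining pigeons *spare*. There are at most $|F|$ spare pigeons.

Suppose that no pigeon flies along $(v,w)\in F$. We claim that each arm of this edge contains an endpoint of a spare flight. Otherwise, each of $u_1,u_2,u_3$ sends exactly one pigeon. Consider the destination of the pigeon from $u_1$.

- If it is outside $\{u_2,u_3\}$, then that node must send pigeons to both $u_2$ and $u_3$. At least one of them is spare, a contradiction.
- If it is $u_3$, then the demand $(u_1,u_2)$ forces the flight $(u_3,u_2)$. The two demands of $u_3$ then need two pigeons from $u_2$, a contradiction.
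- If it is $u_2$, then the demands $(u_1,u_3)$, $(u_2,v)$, $(u_3,w)$ successively force the flights $(u_2,u_3)$, $(u_3,v)$, $(v,w)$, a contradiction.

Flights along forced edges are spare and touch no arm, and any flight touches at most two arms. If $\nu$ forced edges are unused, there are therefore at least $|F|-\nu+3\nu/2$ spare pigeons. Hence $\nu=0$, and the spare pigeons consist of exactly one per forced edge. In particular, the schedule has $k$ pigeons.

Each connector demand now has only one possible route. The four demands of a connector force the order

$$(u,v),\ (v,w_1),\ (w_1,w_2),\ (w_2,u'),\ (u',v').$$

So all precedences hold, and an edge with a smaller label flies before an edge with a larger label.

Fix $j$. A demand $(\rho_a,v_j)$ can be served only through $g^+$ or $g^-$. Let $x_j$ be the least $a$ for which it is served through $g^-$. This exists because $\rho_r$ has no edge to $g^+$, and it is positive because $\rho_0$ has no edge to $g^-$. By minimality, $(\rho_{x_j-1},v_j)$ is served through $g^+$. Thus, for both signs $\sigma$,

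$$\text{an edge with label }4\sigma x_j-1\text{ flies before }(g^\sigma,v_j).\tag{2}$$

Now fix $S$ and put $\mathbf a=x_S$. Suppose that $(p_S,t_{\mathbf a})$ is served through a hub $h_i^\sigma$. Then the edges $(g^\sigma,v_{S_i})$, $(p_S,h_i^\sigma)$, $(h_i^\sigma,t_{\mathbf a})$ fly in this order. By (2), an edge with label $4\sigma a_i-1$ flies before one with label $4\sigma a_i-2$, which is impossible. The only remaining route is through $c_S$. So the single pigeon from $c_S$ flies to $t_{x_S}$.

*The polytopes.* The two directions show that the optimum is $k$, and that projecting $P(G_D)$ to the coordinates $(c_S,t_{\mathbf a})$ gives $R(\mathcal S,r)$.

For $Q_{n,k}$, take the face on which $M(u,v)=1$ for all $(u,v)\in E_D$. Each vertex of this face is served by a schedule as in (⇐). No flight in that schedule joins two nodes of the form $t_{\mathbf a}$, so $M(c_S,t_{\mathbf a})=1$ is possible only for $\mathbf a=x_S$. Hence $\sum_{S,\mathbf a}M(c_S,t_{\mathbf a})\le|\mathcal S|$ is valid on this face. Equality defines a smaller face, whose vertices project to vectors $\xi_x$. By (⇒), every $\xi_x$ occurs. ∎

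We turn to the lifting lemma. Let $q\ge2$, $\Sigma=\{0,\dots,q-1\}$, and $r=q^4$. A *table* is a map $\tau:[r]\to\Sigma$ that takes each value exactly $r/q$ times. Let $\mathcal T$ be the set of tables. For $x\in[r]^m$ and $y\in\mathcal T^m$, put

$$y(x)=(y_1(x_1),\dots,y_m(x_m))\in\Sigma^m.$$

Let $\mu_m$ be the uniform distribution on the pairs $(x,y)$ with $y(x)=\mathbf 0$. Under $\mu_m$, the $m$ pairs $(x_j,y_j)$ are independent.

Let $Z\subseteq\Sigma^m$. A rectangle *avoids* $Z$ if it contains no pair with $y(x)\in Z$. A set $I\subseteq[m]$ *blocks* $Z$ if no $z\in Z$ is zero on all of $I$.

**Lemma 3.** *If a rectangle $A\times B\subseteq[r]^m\times\mathcal T^m$ avoids $Z$, then*

$$\mu_m(A\times B)\le W(Z):=\sum_{I\text{ blocks }Z}(2/q)^{|I|}.$$

*Proof.* Call a subset of $[r]$ or of $\mathcal T$ *large* if its density exceeds $q^{-2}$, and *small* otherwise. Fix a symbol and a large set $\alpha\subseteq[r]$, so that $|\alpha|>q^2$. The fraction of tables that miss this symbol on $\alpha$ is at most

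$$(1-1/q)^{|\alpha|}\le e^{-q}\le q^{-2}.$$

Consequently,

$$\{\tau(a):a\in\alpha,\ \tau\in\beta\}=\Sigma\quad\text{whenever }\alpha\subseteq[r]\text{ and }\beta\subseteq\mathcal T\text{ are large.}\tag{3}$$

We use induction on $m$. For $m=0$, a nonempty rectangle avoids only $Z=\emptyset$, and then $W(Z)=1$. For $m\ge1$, define

$$Z^*=\{z':(z',c)\in Z\text{ for some }c\in\Sigma\},\qquad Z^0=\{z':(z',0)\in Z\}.$$

Let $I\subseteq[m-1]$. Then $I$ blocks $Z$ exactly when it blocks $Z^*$, and $I\cup\{m\}$ blocks $Z$ exactly when $I$ blocks $Z^0$. Therefore

$$W(Z)=W(Z^*)+\frac2q\,W(Z^0).\tag{4}$$

Draw $x=(x',a)$ and $y=(y',\tau)$ from $\mu_m$. Define

$$\alpha(x')=\{a':(x',a')\in A\},\qquad\beta(y')=\{\tau':(y',\tau')\in B\}.$$

We cover the event $(x,y)\in A\times B$ by three cases.

*Case 1: both $\alpha(x')$ and $\beta(y')$ are large.* The pairs $(x',y')$ with this property form a rectangle, which avoids $Z^*$ by (3). By induction, this case has probability at most $W(Z^*)$.

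*Case 2: $\alpha(x')$ is small.* Condition on $\tau$, and put

$$A_\tau=\{x':\alpha(x')\text{ is small and meets }\tau^{-1}(0)\},\qquad B_\tau=\{y':(y',\tau)\in B\}.$$

For $(x',y')\in A_\tau\times B_\tau$, some pair in $A\times B$ has output $(y'(x'),0)$. So $A_\tau\times B_\tau$ avoids $Z^0$. This case requires $(x',y')\in A_\tau\times B_\tau$, which has probability at most $W(Z^0)$ by induction. It also requires $a\in\alpha(x')$. Given $\tau,x',y'$, the value $a$ is uniform on the $r/q$ elements of $\tau^{-1}(0)$, while $|\alpha(x')|\le r/q^2$. So this case has probability at most $W(Z^0)/q$.

*Case 3: $\beta(y')$ is small.* Condition on $a$, and put

$$A_a=\{x':(x',a)\in A\},\qquad B_a=\{y':\beta(y')\text{ is small and contains a table vanishing at }a\}.$$

Again $A_a\times B_a$ avoids $Z^0$. This case requires $(x',y')\in A_a\times B_a$ and $\tau\in\beta(y')$. Given $a,x',y'$, the table $\tau$ is uniform on $|\mathcal T|/q$ tables, while $|\beta(y')|\le|\mathcal T|/q^2$. So this case also has probability at most $W(Z^0)/q$.

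The three bounds sum to $W(Z)$ by (4). ∎

Lemma 3 is strongest when every blocking set has linear size. We obtain such an example from an election. Local rules allow at most one winner, but seeing a tenth of the voters abstain does not rule out that there is one. The possible winning coalitions pairwise intersect and are hard to hit, much like a bramble [17].

**Lemma 4.** *There is a constant $K$ with the following property. Let $L=4K$, $q\ge3$, $\ell=(q-1)^L$, and $m=(L+1)\ell$. There is an explicit function $f:\Sigma^m\to\mathbb Z_{\ge0}$ such that*

1. *$f$ is a sum of $2L\ell$ functions, each depending on at most $K$ coordinates;*
2. *$f(\mathbf 0)=1$;*
3. *every set that blocks $f^{-1}(0)$ has more than $\ell/10$ elements.*

*Proof.* For every $t$, the Margulis–Gabber–Galil graph is an explicit $8$-regular multigraph on $t^2$ vertices whose second largest eigenvalue is at most $5\sqrt2$ [16, Section 8]. Its 17th power has degree $d=8^{17}$ and second largest eigenvalue at most $d/8$. Set $K=d+1$.

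Since $\ell$ is a square, we can place this power on the set of *voters* $\{1,\dots,q-1\}^L$. Let $H$ be its adjacency matrix, and count neighbors with multiplicity. The eigenvalue bound gives, for every set $U$ of voters,

$$\mathbf 1_U^{\top}H\,\mathbf 1_U\le d\,|U|\left(\frac{|U|}{\ell}+\frac18\right).\tag{5}$$

A *coalition* is a nonempty set $U$ in which every member has at least $2d/3$ neighbors in $U$. By (5), a coalition has at least $(2/3-1/8)\ell>\ell/2$ members. So any two coalitions intersect.

Next, every set $J$ of at most $\ell/10$ voters is disjoint from some coalition. This is the usual pruning argument for expanders (cf. [18]). For $J=\emptyset$, take all voters. Otherwise, start with $T=J$, and repeatedly add a voter that has more than $d/3$ neighbors in $T$. Each addition raises $\mathbf 1_T^\top H\mathbf 1_T$ by more than $2d/3$. If $|T|$ reached $2|J|\le\ell/5$, we would have $\mathbf 1_T^\top H\mathbf 1_T>d|T|/3$. This contradicts (5), because $1/5+1/8<1/3$. So the process stops earlier, and the complement of $T$ is a coalition.

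Each voter $v=(v_1,\dots,v_L)$ has $L+1$ coordinates $z_{v,0},\dots,z_{v,L}$. We say that $v$ *claims victory* if $z_{v,0}\ne0$. For $j\in[L]$, the coordinate $z_{v,j}$ is its vote on the $j$th digit of the winner's name, with $0$ meaning abstention. For each $v$ and each $j\in[L]$ there are two rules:

- If $z_{v,j}\ne0$, then at least $2d/3$ neighbors $u$ of $v$ have $z_{u,j}=z_{v,j}$.
- If $v$ claims victory, then $z_{v,j}=v_j$.

Define

$$f(z)=1-\#\{\text{voters claiming victory}\}+\ell\cdot\#\{\text{violated rules}\}.$$

There are $2L\ell$ rules, each involving at most $K$ coordinates. The constant and the claims can be absorbed into the terms for rules of the second kind. This gives property 1, and property 2 is immediate.

To see that $f\ge0$, note first that $f(z)\ge1$ if some rule is violated. Otherwise, the voters who cast a given nonzero vote on digit $j$ form a coalition or the empty set. Since coalitions intersect, at most one nonzero value occurs for each digit. By the second rule, at most one voter claims victory.

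For property 3, let $I$ be a set of at most $\ell/10$ coordinates. Choose a coalition $U$ none of whose members owns a coordinate in $I$, and choose $v\in U$. Set $z_{v,0}=1$, set $z_{u,j}=v_j$ for all $u\in U$ and $j\in[L]$, and set all other coordinates to $0$. No rule is violated, so $f(z)=0$. As $z$ is zero on $I$, the set $I$ does not block $f^{-1}(0)$. ∎

*Proof of Theorem 2.* Take $K,L,\ell,m$, and $f$ from Lemma 4, and let $r=q^4$. Write $f(z)=\sum_{S\in\mathcal S}f_S(z_S)$, where $\mathcal S$ has at most $2L\ell$ scopes. Short scopes are padded to length $K$ by repeating a coordinate.

Since $r^K=q^L\le2^L\ell$, there is a constant $C$ with $C_K(m+|\mathcal S|+r^K)\le C\ell$. Given $n$, choose the largest $q$ with $C(q-1)^L\le n$. Then $C\ell\le n<2^LC\ell$. Let $G_D$ and $k$ be given by Lemma 2.

Suppose that a $(b,s)$-program describes $P(G_D)$ or $Q_{n,k}$. By Lemmas 1 and 2, some $(b,s)$-program describes $R(\mathcal S,r)$. For $y\in\mathcal T^m$, define the linear function

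$$\varphi_y(\xi)=\sum_{S\in\mathcal S}\ \sum_{\mathbf a\in[r]^K}f_S\big(y_{S_1}(a_1),\dots,y_{S_K}(a_K)\big)\,\xi(S,\mathbf a).$$

Then $\varphi_y(\xi_x)=f(y(x))\ge0$ for every $x$, so $\varphi_y$ is nonnegative on $R(\mathcal S,r)$. By Lemma 1, the pairs with $f(y(x))>0$ form a union of at most $2^b(s+1)$ rectangles.

Since $f(\mathbf 0)=1$, these rectangles cover the support of $\mu_m$. Each of them avoids $f^{-1}(0)$, so by Lemmas 3 and 4 each has measure at most $2^m(2/q)^{\ell/10}$. Using $\log q\ge(\log\ell)/L$, we obtain

$$b+\log(s+1)\ \ge\ \frac{\ell}{10}\left(\frac{\log\ell}{L}-1\right)-(L+1)\ell.$$

As $L$ is a constant and $\ell=\Theta(n)$, the right-hand side is $\Omega(n\log n)$. ∎

### 3.3 Multihop Formulations

The lower bound for $Q_{n,k}$ depends on the hop limit. Bellitto et al. [2, Theorem 9] proved that the multihop optimum is

$$n-\operatorname{cc}(G_D)+\operatorname{dfvs}(G_D).\tag{6}$$

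Here $\operatorname{cc}$ counts weakly connected components, and $\operatorname{dfvs}$ is the least number of nodes whose removal leaves an acyclic graph. We turn this formula into a dynamic program, and then into a linear program in the standard way [19].

**Theorem 3.** *In the multihop model, $Q_{n,k}$ is described by a $(0,O(n^23^n))$-program for every $k$.*

*Proof.* We may assume $k\le2n-2$. Build an acyclic graph on the states $(U,B,j)$ with $B\subseteq U\subseteq V$ and $0\le j\le k$. Here $U$ is the set of unprocessed nodes, $B$ is the rest of the current block, and $j$ is the cost so far. The start is $(V,\emptyset,0)$, and the states with $U=\emptyset$ are final. There are three kinds of steps.

- If $B=\emptyset$, open a nonempty block $B'\subseteq U$ at cost $|B'|-1$.
- At cost $0$, remove a node $u\in B$ from $B$ and $U$, and record $(u,v)$ for every other $v\in B$.
- At cost $1$, remove a node $u\in B$ from $B$ and $U$, and record both $(u,v)$ and $(v,u)$ for every other $v\in B$.

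This graph has $O(n^23^n)$ arcs.

A path from the start to a final state records each pair at most once, so it defines a demand graph. This demand graph has at least as many components as the path has blocks. It becomes acyclic when the nodes removed at cost $1$ are deleted. By (6), it can be served with $k$ pigeons.

Conversely, suppose that $k$ pigeons can serve $G_D$. Use its components as blocks. In each block, first remove a minimum feedback vertex set at cost $1$ per node, and then remove the other nodes in topological order at cost $0$. This path records every demand of $G_D$, and its cost is at most $k$ by (6).

The unit flows from the start to the final states are exactly the convex combinations of such paths. They are described by equations and one inequality per arc. The recorded matrix is a linear function of the flow, so (1) completes the description with $O(n^2)$ further inequalities. ∎

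## 4 Future Work

Theorem 2 counts binary variables, and we do not know whether integer variables of unbounded range or semidefinite constraints would help. Our constant $\delta$ is also tiny, and the true exponent remains to be found.

The proof needs the polytope to be described exactly. It would be interesting to know whether a linear program of size $2^{O(n)}$ can approximate the 2-hop polytope $Q_{n,k}$ when the operator may breed $\varepsilon n$ extra pigeons. Finally, formula (6) solves the multihop problem in time $2^nn^{O(1)}$. Whether the 2-hop problem has a $2^{O(n)}$-time algorithm remains open. By Theorem 2, such an algorithm cannot simply write down a linear description of either polytope.
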